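\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rall}{R_n^{\mathrm{all}}}
\newcommand{\RGL}{R_n^{\mathrm{GL}}}

\title{Best Attainable Risk of Sparse Posterior Means\\ under Coordinatewise Variance Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ normal means, at most $q_n$ of them nonzero, where $q_n\to\infty$ and $q_n=o(n)$, observed with unknown variances bounded by $\sigma_0^2$. Bandyopadhyay and Ghosh assign i.i.d.\ priors to the variances and, independently, a global-local prior to the standardized means. The present paper fixes the variance prior and minimizes the maximum risk of the posterior mean over the prior on the standardized means, dependent priors included. For their exponential variance prior the optimum is asymptotic to $\frac14q_n\log^2(n/q_n)$, so the minimax rate cannot be reached. For an inverse gamma prior of shape $\alpha>1$, the optimum over normal scale mixtures is asymptotic to an explicit multiple of $q_n(n/q_n)^{1/(2\alpha+2)}$. In that case, however, other i.i.d.\ priors, tuned to $q_n$ and $\sigma_0$, attain the asymptotic minimax risk $2\sigma_0^2q_n\log(n/q_n)$. Any i.i.d.\ priors which attain even its order must give vanishing probability to every bounded interval. More generally, when the log variance has a log-concave prior satisfying two tail conditions, the minimax rate is attainable if and only if the variance prior has bounded support or has all its negative moments finite.
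\end{abstract}

\section{Introduction}

Global-local priors, such as the horseshoe of \citet{carvalho2010}, are a standard tool for estimating a sparse vector of normal means. When the error variance is known, their posterior means attain the minimax rate \citep{vanderpas2014} and the minimax constant \citep{ghosh2017}, and higher order expansions of their risk are available \citep{han2026}. A single unknown variance, shared by all coordinates, is treated by \citet{moran2019} and \citet{wakayama2026}, among others.

\citet{bg2026a} give each coordinate its own variance, with an exponential or an inverse gamma prior. They state that the posterior mean still attains the minimax rate $q_n\log(n/q_n)$ over vectors with at most $q_n$ nonzero entries. The revised version \citep{bg2026b} works instead with a generalized inverse Gaussian (GIG) prior and gives an upper bound of order $q_n\log^2(n/q_n)$. This leaves open whether the second logarithm is needed, and whether another global parameter, a hyperprior or a different prior on the means would remove it.

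We answer these questions by minimizing the maximum risk over the prior on the standardized means $\theta_i/\sigma_i$, which is kept independent of the variances. Suppose that $q_n\to\infty$, $q_n=o(n)$, and that the true variances are at most $\sigma_0^2$. To first order, the optimal risks are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Prior on each $\sigma_i^2$ & Best normal scale mixture & Best of all priors\\
\hline
Exponential, mean $2$ & $\frac14q_n\log^2(n/q_n)$ & $\frac14q_n\log^2(n/q_n)$\\
Inverse gamma, shape $\alpha>1$ & $C_*\,q_n(n/q_n)^{1/(2\alpha+2)}$ & $2\sigma_0^2q_n\log(n/q_n)$\\
GIG, $\propto\sigma^{-2}e^{-\zeta\sigma^2/2-\beta/\sigma^2}$ & $\frac1{4\zeta}q_n\log^2(n/q_n)$ & $2\sigma_0^2q_n\log(n/q_n)$\\
\hline
\end{tabular}
\end{center}
The middle column shows that Theorems 2.1 and 3.1 of \citet{bg2026a} do not hold as stated. It also shows that no global-local prior improves the order obtained in \citet{bg2026b}. The last column reverses the ranking of the first two variance priors. The exponential prior rules out the minimax rate altogether. The inverse gamma prior permits exact asymptotic minimaxity, but an i.i.d.\ prior can achieve it only by asserting that almost all the standardized means are large.

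Earlier lower bounds for Bayes procedures in this problem, such as those of \citet{castillo2012} and \citet{bhattacharya2016}, concern particular families of priors with known variance. \citet{comminges2021} find rates polynomial in $n/q_n$ when the noise itself has polynomial tails. Here the noise is Gaussian, and the loss is caused by the variance prior. To our knowledge, the optimal risks in the table have not been determined before.

Our main tool is an inequality limiting how fast a posterior mean can grow if its risk at zero is small. It plays the part of the constrained risk inequality of \citet{brown1996}, but applies only to Bayes rules. The upper bounds follow the bounded shrinkage argument of \citet{js2004}. The minimax priors have a gap around zero, and so belong to the non-local priors of \citet{johnson2010}. Their polynomial tails are the familiar remedy for the information inconsistency of conjugate priors \citep{mulder2017}.

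Sections~\ref{sec:exp} and \ref{sec:ig} state the results for the exponential and inverse gamma priors. Section~\ref{sec:gen} treats general variance priors, including the GIG. The proofs are in Sections~\ref{sec:pgen}--\ref{sec:pig}, and Section~\ref{sec:final} contains some final remarks.

\section{The Results: Exponential prior}\label{sec:exp}

The posterior is computed from the following model.
\begin{itemize}
\item[(i)] $X_i\mid\theta_i,\sigma_i^2\stackrel{\rm ind}{\sim}\mathrm N(\theta_i,\sigma_i^2)$, $i=1,\ldots,n$.
\item[(ii)] $\theta_i=\sigma_i\mu_i$, where $\mu=(\mu_1,\ldots,\mu_n)$ has a probability distribution $\Pi$ on $\mathbb R^n$.
\item[(iii)] $\sigma_1,\ldots,\sigma_n$ are i.i.d.\ with a fixed density $h$, and are independent of $\mu$.
\end{itemize}
We call $\Pi$ a \emph{normal scale mixture} if $\mu_i=\psi_i\xi_i$, where the $\xi_i$ are i.i.d.\ $\mathrm N(0,1)$ and are independent of $\psi\in[0,\infty)^n$, whose joint law is arbitrary. This class contains every global-local prior $\psi_i=\lambda_i\tau$, with or without a hyperprior on $\tau$. It also contains the spike-and-slab priors with normal, Laplace or Cauchy slabs.

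The data are independent, $X_i\sim\mathrm N(\theta_{0i},\sigma_{0i}^2)$, and $\theta_0$ belongs to the set $L_0(q_n)$ of vectors with at most $q_n$ nonzero entries. Throughout the paper $\sigma_0>0$ is fixed and
\[
q_n\to\infty,\qquad q_n=o(n),\qquad \ell_n=\log(n/q_n).
\]
For the posterior mean $\hat\theta$ under (i)--(iii), put
\[
R_n(\Pi)=\sup_{\theta_0\in L_0(q_n)}\ \sup_{0<\sigma_{0i}\le\sigma_0}\ \sum_{i=1}^n\E(\hat\theta_i-\theta_{0i})^2 .
\]
Let $\Rall$ be the infimum of $R_n(\Pi)$ over all $\Pi$, and $\RGL$ the infimum over normal scale mixtures. The prior $\Pi$ may depend on $n$, $q_n$ and $\sigma_0$. All our lower bounds hold already with $\sigma_{0i}=\sigma_0$ for every $i$. In that submodel the minimax risk over $L_0(q_n)$, among all estimators, is $(2+o(1))\sigma_0^2q_n\ell_n$; see \citet{donoho1992} and \citet[Chapter 8]{johnstone2019}. Hence
\begin{equation}\label{eq:minimax}
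\RGL\ge\Rall\ge(2+o(1))\,\sigma_0^2q_n\ell_n .
\end{equation}

In this section $\sigma_i^2$ has the exponential density $\frac12\exp(-\sigma_i^2/2)$. The first result shows that every $\Pi$ then loses a logarithmic factor, however small $\sigma_0$ may be.

\begin{theorem}\label{thm:exp1}
Under the exponential prior, $\Rall\sim\RGL\sim\frac14\,q_n\log^2(n/q_n)$.
\end{theorem}

The second result gives the exact risk of the priors of \citet{bg2026a} with $a<1$.

\begin{theorem}\label{thm:exp2}
Under the exponential prior, let $\psi_i=\lambda_i\tau_n$, where the $\lambda_i^2$ are i.i.d.\ with density proportional to $(\lambda^2)^{-a-1}L(\lambda^2)$. Suppose that $0<a<1$ and that $L$ is positive, nondecreasing and bounded. If $\tau_n^{4a}=O(q_n/n)$, then
\[
R_n(\Pi)\sim4a^2q_n\log^2(1/\tau_n).
\]
In particular, $\tau_n=(q_n/n)^{1/(4a)}$ gives $R_n(\Pi)\sim\Rall$.
\end{theorem}

Thus the horseshoe, for which $a=1/2$, is asymptotically optimal among all priors when $\tau_n=(q_n/n)^{1/2}$. The choice $\tau_n=(q_n/n)^{1+o(1)}$ of \citet{bg2026a} multiplies its risk by four.

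\section{The Results: Inverse Gamma prior}\label{sec:ig}

Now let $\sigma_i^2$ have density proportional to $(\sigma_i^2)^{-\alpha-1}\exp(-\beta/\sigma_i^2)$, with $\alpha>1$ and $\beta>0$. This covers the range $a+1<\alpha<a+2$ of \citet{bg2026a}. Every normal scale mixture now loses a power of $n/q_n$.

\begin{theorem}\label{thm:ig1}
Under the inverse gamma prior with $\alpha>1$, we have $\RGL\sim C_*\,q_n(n/q_n)^{1/(2\alpha+2)}$, where, with $X\sim\mathrm N(0,\sigma_0^2)$,
\[
C_*=\frac{8\alpha^2(\alpha+1)}{(2\alpha+1)^3}
\left\{\frac{(2\alpha+1)^3}{16\alpha^4}\,\E\big[X^2(X^2+2\beta)^{2\alpha+1}\big]\right\}^{1/(2\alpha+2)} .
\]
\end{theorem}

Outside this class the loss can be avoided entirely. Write $G^{\otimes n}$ for the prior under which the $\mu_i$ are i.i.d.\ with law $G$.

\begin{theorem}\label{thm:ig2}
Under the inverse gamma prior with $\alpha>1$, the following hold.
\begin{itemize}
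\item[(a)] There are laws $G_n$ with $R_n(G_n^{\otimes n})\sim2\sigma_0^2q_n\log(n/q_n)$. Each is a mixture of an atom at zero and a density proportional to $|\mu|^{-1-b}I_{[|\mu|>K_n]}$, for a fixed $b>0$.
\item[(b)] If $G_n$ are any laws with $R_n(G_n^{\otimes n})=O(q_n\log(n/q_n))$, then $G_n([-T,T])\to0$ for every $T>0$.
\end{itemize}
\end{theorem}

The proportion of true zeroes tends to one. By (b), the prior probability of a zero must nevertheless tend to zero.

\section{The Results: General prior}\label{sec:gen}

Let $\sigma$ have density $h$, and put $g(\sigma)=\sigma h(\sigma)$, so that $g(e^u)$ is the density of $\log\sigma$. With $g'$ denoting the right derivative, we assume the following.
\begin{itemize}
\item[(A)] The function $u\mapsto g(e^u)$ is log-concave, and $\E\sigma^2<\infty$. Near zero, $g$ is positive and $\sigma^3g'(\sigma)/g(\sigma)$ is bounded.
\end{itemize}
This holds when $\sigma^2$ is gamma, inverse gamma with $\alpha>1$, GIG or log-normal. It also holds when $\sigma$ is half-$t$ with more than two degrees of freedom, or uniform on an interval $(0,s)$. Define
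\[
k=\sup\{p:\E\sigma^{-p}<\infty\},\qquad \nu=\sup\{p:\E\sigma^{p}<\infty\},\qquad s=\operatorname{ess\,sup}\sigma .
\]
Each may be infinite. Under (A), $k>0$ and $\nu>2$.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $f(x)=\E[\sigma^{-1}\phi(x/\sigma)]$ be the density of $\sigma Z$. For $0<j<\infty$ the function $\Lambda_j(x)=x^j/f(x)$ increases from $0$ to $\infty$ on $(0,\infty)$. Define $t_n(j)$ and $T_n(j)$ by
\[
\Lambda_j(t_n(j))=(n/q_n)^{1/2},\qquad T_n(j)=\max\{t_n(j),\sigma_0(2\ell_n)^{1/2}\},
\]
and put $T_n(\infty)=\sigma_0(2\ell_n)^{1/2}$.

\begin{theorem}\label{thm:all}
Under \textup{(A)}, $\Rall\asymp q_nT_n(k)^2$. If $k=\infty$ or $\nu=\infty$, then $\Rall\sim q_nT_n(k)^2$. Consequently,
\begin{align*}
\Rall=O(q_n\ell_n)&\iff k=\infty\ \text{ or }\ s<\infty,\\
\Rall\sim2\sigma_0^2q_n\ell_n&\iff k=\infty\ \text{ or }\ s^2\le2\sigma_0^2 .
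\end{align*}
\end{theorem}

Normal scale mixtures gain nothing from a large value of $k$. For them, $k$ is replaced by $1$.

\begin{theorem}\label{thm:gl}
Assume \textup{(A)} and $k\ge1$. Then $\RGL\sim c_*\,q_nT_n(1)^2$. Here $c_*=1$ if $\nu=\infty$, and otherwise
\[
c_*=\frac{\nu^2(\nu+2)}{(\nu+1)^3}\left\{\frac{(\nu+1)^3V}{\nu^4}\right\}^{1/(\nu+2)},
\qquad V=\E\big[\Lambda_1(\sigma_0|Z|)^2\big].
\]
Consequently, $\RGL=O(q_n\ell_n)$ if and only if $s<\infty$.
\end{theorem}

In both theorems the upper bounds are attained by i.i.d.\ priors, so dependence among the $\mu_i$ brings no gain at this level of precision.

Consider, for example, the GIG prior of \citet{bg2026b}. Here $g(\sigma)\propto\exp(-\zeta\sigma^2/2-\beta/\sigma^2)$ with $\zeta,\beta>0$, so $k=\nu=\infty$. The inverse Gaussian integral gives
\[
f(x)\propto(x^2+2\beta)^{-1/2}\exp[-\{\zeta(x^2+2\beta)\}^{1/2}] .
\]
Hence $t_n(1)\sim\ell_n/(2\sqrt\zeta)$, and the last row of the table follows.

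\section{Proofs: General prior}\label{sec:pgen}

Write $q=q_n$ and $\ell=\ell_n$. In this section $C$ and $c$ are positive constants depending only on $h$ and $\sigma_0$.

If $U$ has a log-concave density, then the limiting slopes of its log density, on the sides where the support is unbounded, are $\sup\{p:\E e^{-pU}<\infty\}$ at $-\infty$ and $-\sup\{p:\E e^{pU}<\infty\}$ at $+\infty$. This applies to $\log\sigma$. It also applies to $\log\sigma+\log|Z|$, whose density is $2e^uf(e^u)$, because convolution preserves log-concavity \citep{ibragimov1956}. We obtain the first two of the following facts.
\begin{itemize}
\item[(P1)] $\|g\|=\sup g$ is finite, and $g$ is positive and nondecreasing on $(0,s_1]$ for some $s_1<s$. If $k<\infty$, then $g(\sigma)/\sigma^k$ is nonincreasing. If $j<k$, then $g(\sigma)/\sigma^j$ is nondecreasing near zero.
\item[(P2)] $f$ decreases on $(0,\infty)$, and $f(vx)/f(x)$ is nondecreasing in $x>0$ for $0<v\le1$. For $z>0$, $f(zx)/f(x)\to z^{-\nu-1}$ as $x\to\infty$, with the obvious meaning if $\nu=\infty$. For $p<\nu$, $x^{p+1}f(x)$ eventually decreases to zero. If $k\ge1$, then $f(zx)/f(x)\to1$ as $x\to0$.
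\item[(P3)] $-x^{-2}\log f(x)\to1/(2s^2)$ as $x\to\infty$. Hence $t_n(j)^2/\ell\to s^2$ for each finite $j$.
\end{itemize}
For (P3), note that $f(x)/\phi(x/s')$ is bounded below for each $s'<s$, and that $f(x)\le s^{-1}\phi(x/s)$ for $x\ge s$.

Next consider one coordinate, with $\mu$ distributed according to a finite measure $G$. Put
\[
M(y)=\int\phi(y-\mu)\,dG(\mu),\qquad B(y)=\int\mu\,\phi(y-\mu)\,dG(\mu)=yM(y)+M'(y).
\]
The last identity is Tweedie's formula. The posterior mean of $\theta=\sigma\mu$ is $\delta_G=N/m$, where $m(x)=\E[\sigma^{-1}M(x/\sigma)]$ and $N(x)=\E B(x/\sigma)$. For $x>0$, the substitution $y=x/\sigma$ gives
\begin{equation}\label{eq:mN}
m(\pm x)=\frac1x\int_0^\infty M(\pm y)\,g(x/y)\,dy,\qquad
N(\pm x)=\int_0^\infty B(\pm y)\,g(x/y)\,\frac{dy}y .
\end{equation}
These integrals converge absolutely, since $g$ is bounded and $|\mu|\phi(y-\mu)\le|y|\phi(y-\mu)+1$.

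The function $B(y)/\phi(y)=\int\mu e^{\mu y-\mu^2/2}dG$ is nondecreasing. For $y>0$, let $B^*(y)=B(y)$ if $B(0)\ge0$, and $B^*(y)=B(y)-B(-y)$ otherwise. Define $N^*(x)$ for $x>0$ by putting $B^*$ in place of $B$ in \eqref{eq:mN}. In both cases
\begin{equation}\label{eq:star}
B^*\ge\max(B,0),\qquad N(x)\le N^*(x)\le|N(x)|+|N(-x)| .
\end{equation}

Let $r(\theta,G)=\E\{\delta_G(\theta+\sigma_0Z)-\theta\}^2$. For upper bounds we use the elementary inequality
\begin{equation}\label{eq:upper}
R_n(G^{\otimes n})\le q\Big(\sigma_0+\sup_{x\ne0}|\delta_G(x)-x|\Big)^2+n\sup_{0<\varsigma\le\sigma_0}\E\,\delta_G(\varsigma Z)^2 .
\end{equation}

The proofs use five lemmas. The first reduces an arbitrary joint prior to one coordinate.

\begin{lemma}\label{lem:reduce}
Uniformly in $\Pi$ and $\theta>0$,
\[
R_n(\Pi)\ge(1-o(1))\inf_G\{q\,r(\theta,G)+n\,r(0,G)\}.
\]
If $\Pi$ is a normal scale mixture, the infimum may be restricted to normal scale mixtures $G$.
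\end{lemma}

\begin{proof}
Let $G_i$ be the posterior law of $\mu_i$ given $X_{-i}=(X_l)_{l\ne i}$. Then $\hat\theta_i=\delta_{G_i}(X_i)$. If $\Pi$ is a normal scale mixture, so is $G_i$, because $\xi_i$ is independent of $(\psi_i,X_{-i})$ in the model.

Choose $i$ uniformly, and then choose uniformly a set of $j$ other indices. Generate $X_{-i}$ with variances $\sigma_0^2$, and with means $\theta$ on this set and $0$ elsewhere. Let $u_j=\E\,r(\theta,G_i)$ and $w_j=\E\,r(0,G_i)$. Under the true distribution $X_i$ is independent of $X_{-i}$. Averaging the risk over all vectors with $j$ entries equal to $\theta$ and the rest zero therefore gives
\[
R_n(\Pi)\ge ju_{j-1}+(n-j)w_j,\qquad1\le j\le q .
\]
Sum over $q-J\le j\le q$, where $J=\lfloor\sqrt q\rfloor$, to obtain
\[
(J+1)R_n(\Pi)\ge\sum_{j=q-J}^{q-1}\{(j+1)u_j+(n-j)w_j\}
\ge J\inf_G\{(q-J)r(\theta,G)+(n-q)r(0,G)\}.
\]
Since $J\to\infty$, $J=o(q)$ and $q=o(n)$, the lemma follows.
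\end{proof}

The second lemma shows that the rules $\delta^\omega(x)=\omega x/\{\omega+f(x)\}$, $\omega\ge0$, are extremal among normal scale mixtures.

\begin{lemma}\label{lem:mix}
\textup{(a)} Let $G$ be a normal scale mixture and $t>0$. There is $\omega\ge0$ such that $|\delta_G(x)|\ge|\delta^\omega(x)|$ for $0<|x|\le t$, and $|\delta_G(x)|\le|\delta^\omega(x)|$ for $|x|\ge t$.

\textup{(b)} If $k\ge1$ and $\omega>0$, then $\delta^\omega$ is a uniform limit, on $x\neq0$, of rules $\delta_G$ with $G$ a normal scale mixture.
\end{lemma}

\begin{proof}
All the rules are odd, so take $x>0$. Let $v=(1+\psi^2)^{-1/2}$, so that $v^2$ is the usual shrinkage factor. Given $v$, the observation has density $vf(vx)$ and $\theta$ has posterior mean $(1-v^2)x$. Hence
\[
\delta_G(x)=\frac{\omega(x)\,x}{\omega(x)+f(x)},\qquad
\omega(x)=\frac{\E[(1-v^2)vf(vx)]}{\E[v^3f(vx)/f(x)]}.
\]
By (P2), $\omega(x)$ is nonincreasing. Taking $\omega=\omega(t)$ proves (a).

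For (b), let $K>1$. Before normalization, give $v$ a unit mass at $1$ and the constant density $\omega/\int_0^{1/K}vf(v)dv$ on $(0,1/K)$. The second component has posterior probability $\pi_K=\omega F_K/(\omega F_K+f)$, where
\[
F_K(x)=\int_0^{1/K}vf(vx)\,dv\Big/\int_0^{1/K}vf(v)\,dv .
\]
Substituting $u=vx$, and using that truncation from above lowers a mean, we get
\[
0\le x\pi_K(x)-\delta_G(x)\le\frac1K\,\frac{\int_0^{x/K}u^2f(u)du}{\int_0^{x/K}uf(u)du}
\le\frac1K\,\frac{\int_0^\infty u^2f(u)du}{\int_0^\infty uf(u)du}=\frac CK .
\]
By (P2), the monotone functions $F_K$ tend to $1$ as $K\to\infty$, locally uniformly on $(0,\infty)$. So $x\pi_K(x)\to\delta^\omega(x)$ locally uniformly. Also $F_K(x)\ge x^{-2}$ for $x\ge1$. Thus $x-x\pi_K(x)$ and $x-\delta^\omega(x)$ lie in $[0,x]$, and for $x\ge1$ they are at most $x^3f(x)/\omega$, which tends to zero. The convergence is therefore uniform.
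\end{proof}

The third lemma is the growth inequality. It requires no symmetry or tail condition on $G$.

\begin{lemma}\label{lem:growth}
If $k<\infty$, then for every $G$ and every $x\ge2$,
\[
\min\{\delta_G(x),x\}\le C\Lambda_k(x)\,r(0,G)^{1/2}.
\]
For normal scale mixtures $G$, and any $k$, the same holds with $\Lambda_1$ in place of $\Lambda_k$.
\end{lemma}

\begin{proof}
Choose $x_0\in[1,2]$ such that $d=\max|\delta_G(\pm x_0)|\le Cr(0,G)^{1/2}$, and let $\bar m=m(x_0)+m(-x_0)$. By (P1), $g(x/y)\le x^kg(x_0/y)$. So \eqref{eq:star} gives
\begin{equation}\label{eq:num}
N(x)\le N^*(x)\le x^kN^*(x_0)\le x^kd\,\bar m .
\end{equation}

To bound $m(x)$ from below, put $W_\mu(y)=\{\phi(y-\mu)+\phi(y+\mu)\}g(x_0/y)$ and $P_\mu=x_0^{-1}\int_0^\infty W_\mu(y)dy$. Then $P_\mu\le\|g\|$ and $\bar m=\int P_\mu dG$. Moreover, by \eqref{eq:mN},
\[
d\,\bar m\ge N(x_0)-N(-x_0)=\int\!\!\int_0^\infty\frac{\mu\tanh(\mu y)}y\,W_\mu(y)\,dy\,dG(\mu).
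\]
For $y\ge y_\mu=|\mu|+2/s_1$ we have $W_\mu(y+1)\le e^{-1/2}W_\mu(y)$. Hence $(0,y_\mu+1]$ carries at least the fraction $1-e^{-1/2}$ of the integral of $W_\mu$. The function $\mu\tanh(\mu y)/y$ is nonnegative and nonincreasing in $y$. On this interval it is at least $|\mu|\tanh|\mu|/(y_\mu+1)\ge c\min(\mu^2,1)$. Thus, for a constant $C_1$,
\begin{equation}\label{eq:conc}
\int\min(\mu^2,1)P_\mu\,dG\le C_1d\,\bar m .
\end{equation}

Put $\eta=(2C_1d)^{1/2}$. If $\eta^2>xf(x)/\|g\|$, then $x\le x^{k+1}\le Cd\Lambda_k(x)$, as required. Suppose instead that $\eta^2\le xf(x)/\|g\|$. Since $xf(x)=\int_0^\infty\phi(y)g(x/y)dy$, we have $\eta\le1$. By \eqref{eq:conc} and Markov's inequality, $\int_{|\mu|\le\eta}P_\mu dG\ge\bar m/2$, so that $G([-\eta,\eta])\ge c\bar m$.

Let $Y$ have the density $\phi(y)g(x/y)/\{xf(x)\}$ on $(0,\infty)$. Then $\E Y^2\le\|g\|/\{xf(x)\}$, and so $\eta\E Y\le1$. By \eqref{eq:mN} and Jensen's inequality,
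\[
m(x)=f(x)\int\E e^{\mu Y-\mu^2/2}dG\ge e^{-3/2}f(x)\,G([-\eta,\eta])\ge cf(x)\bar m .
\]
With \eqref{eq:num}, this gives $\delta_G(x)\le Cd\Lambda_k(x)$.

For a normal scale mixture, use Lemma~\ref{lem:mix}(a) with $t=2$. It gives $r(0,G)\ge c\min(\omega,1)^2$, and $\delta_G(x)\le\min\{\omega,f(2)\}\Lambda_1(x)$ for $x\ge2$.
\end{proof}

We next construct priors which match this rate of growth. Fix $b=\min\{1,(\nu-2)/2\}$. For $K,t\ge1$, let $G_{K,t}$ be the law proportional to a unit mass at zero plus $w|\mu|^{-1-b}I_{[|\mu|>K]}d\mu$. Let $\rho(x)$ be the posterior odds of $\mu\ne0$, and choose $w$ so that $\rho(t)=1$. The posterior mean, denoted by $\delta$, is odd.

\begin{lemma}\label{lem:gap}
The following hold with constants independent of $K$ and $t$.
\begin{itemize}
\item[(a)] For $x\ge1$, we have $|\delta(x)-x|\le C+x\min\{1,1/\rho(x)\}$ and $|\delta(x)|\le Cx\min\{1,\rho(x)\}$. For $0<x<1$, we have $|\delta(x)|\le C\rho(1)$.
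\item[(b)] For $0<x\le x'$, we have $x^{1+b}f(x)\rho(x)\le C\,(x')^{1+b}f(x')\rho(x')$.
\item[(c)] Fix $x'>0$ and a finite $j\in(0,k]$. As $K\to\infty$, uniformly in $0<x\le x'$,
\[
\frac{xf(x)\rho(x)}{x'f(x')\rho(x')}\le(x/x')^j+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $M,B,m,N$ refer to the measure $|\mu|^{-1-b}I_{[|\mu|>K]}d\mu$. Thus
\begin{equation}\label{eq:odds}
\rho=\frac{wm}f,\qquad\delta=\frac{wN}{f+wm}=\frac\rho{1+\rho}\cdot\frac Nm .
\end{equation}
Uniformly in $y>0$ and $K\ge1$,
\begin{equation}\label{eq:M}
M(y)\asymp\max(y,K)^{-1-b}\,\Phi(y-K).
\end{equation}
Indeed, $M(y)$ is within a factor two of $\int_K^\infty\mu^{-1-b}\phi(y-\mu)d\mu$. Restricting this integral to the unit interval with left endpoint $\max(y,K)$ gives the lower bound. The integral is at most $K^{-1-b}\Phi(y-K)$, and also at most $(y/2)^{-1-b}+\Phi(-y/2)$. These give the upper bound for $y\le K$ and for $y>K$ respectively. From \eqref{eq:M},
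\begin{equation}\label{eq:almost}
y^{1+b}M(y)\le C\,(y')^{1+b}M(y'),\qquad0<y\le y' .
\end{equation}
Since $x^{1+b}m(x)=\E[\sigma^b(x/\sigma)^{1+b}M(x/\sigma)]$, part (b) follows.

For (a), note that $\sigma g(\sigma)$ is unimodal and vanishes at $0$ and $\infty$. Integration by parts gives
\[
N(x)-xm(x)=\int_0^\infty M'(x/\sigma)h(\sigma)\,d\sigma=\frac1x\int_0^\infty M(x/\sigma)\,d\{\sigma g(\sigma)\}.
\]
On $(0,s_1]$, (A) gives $|(\sigma g)'|\le Cg/\sigma^2$. As $m(x)=\int M(x/\sigma)g(\sigma)\sigma^{-2}d\sigma$, this range contributes at most $Cm(x)$ to the last integral. For $\sigma>s_1$, apply \eqref{eq:almost} with $y=x/\sigma$ and $y'=x/\sigma'$, and average over $\sigma'\in[s_1/2,s_1]$. This gives $M(x/\sigma)\le C\sigma^{1+b}m(x)$. Moreover, $\int_{s_1}^\infty\sigma^{1+b}|d(\sigma g)|$ is finite, by unimodality and $\E\sigma^{2+b}<\infty$. Hence
\[
|N(x)/m(x)-x|\le C/x .
\]
With \eqref{eq:odds}, this proves (a) for $x\ge1$.

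Next, $N(x)/\E\phi(x/\sigma)$ is the mean of the nonnegative nondecreasing function $B/\phi$ under the density proportional to $\phi(y)g(x/y)/y$ on $y>0$. By log-concavity these densities have monotone likelihood ratio, so the mean is nondecreasing in $x$. For $x<1$ it follows that $0\le N(x)\le CN(1)\le Cm(1)$. Since $f(x)\ge f(1)$, we get $0\le\delta(x)\le C\rho(1)$.

For (c) it suffices to take $j<k$, because $z^j\to z^k$ uniformly on $[0,1]$ as $j\uparrow k<\infty$. By (P1) there is $y_0$, depending on $j$ and $x'$, such that $g(x/y)\le(x/x')^jg(x'/y)$ and $x'/y\le s_1$ whenever $y\ge y_0$ and $x\le x'$. Then \eqref{eq:mN} gives
\[
\frac{xm(x)}{x'm(x')}\le(x/x')^j+\frac{\|g\|\int_0^{y_0}M(y)dy}{\int_{y_0+1}^{y_0+2}M(y)g(x'/y)dy}.
\]
By \eqref{eq:M}, the last term is $O\{\Phi(y_0-K)/\Phi(y_0+1-K)\}=o(1)$.
\end{proof}

The last lemma controls the zero coordinates.

\begin{lemma}\label{lem:null}
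Fix $0<j<\infty$ and $\epsilon>0$, and let $t=(1+\epsilon)T_n(j)$. Define the nondecreasing function
\[
D_j(x)=t\,\Lambda_j(\max\{x,1\})/\Lambda_j(t)\quad(0\le x\le t),\qquad D_j(x)=x\quad(x>t).
\]
Then $n\E D_j(\sigma_0|Z|)^2$ is $O(qt^2)$. It is $o(qt^2)$ if $\nu=\infty$.
\end{lemma}

\begin{proof}
Suppose first that $s^2>2\sigma_0^2$. By (P3), $\E\Lambda_j(\max\{\sigma_0|Z|,1\})^2<\infty$. Since $\Lambda_j(x)/x$ is eventually increasing, the first formula for $D_j$ is an upper bound for all $x$ once $n$ is large. Hence
\[
n\E D_j(\sigma_0|Z|)^2\le Cqt^2\{\Lambda_j(t_n(j))/\Lambda_j(t)\}^2 .
\]
The ratio is at most one, and by (P2) it tends to zero if $\nu=\infty$.

Now suppose that $s^2\le2\sigma_0^2$. By (P3), uniformly in $0\le x\le t$,
\[
D_j(x)^2e^{-x^2/(2\sigma_0^2)}=\exp\Big\{-\frac{t^2-x^2}{s^2}-\frac{x^2}{2\sigma_0^2}+o(t^2)\Big\}
\le\exp\Big\{-\frac{t^2}{2\sigma_0^2}+o(t^2)\Big\}.
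\]
The integral over $x>t$ obeys the same bound. As $t^2/(2\sigma_0^2)\ge(1+\epsilon)^2\ell$, the expectation is $o(q/n)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:all}.}
\emph{Lower bound.} In view of \eqref{eq:minimax}, we need only consider $k<\infty$ and prove the bound with $t=t_n(k)$ in place of $T_n(k)$. Let $C_2$ be the constant of Lemma~\ref{lem:growth}. Fix $\gamma\in(0,1)$ such that $\chi=C_2\gamma^{k+\nu}<1$. When $\nu=\infty$, every $\gamma$ qualifies and $\chi=0$. Put $\theta=\gamma t-\sqrt t$.

For any $G$, either $n\,r(0,G)\ge qt^2$ or $r(0,G)^{1/2}\le t/\Lambda_k(t)$. In the second case, Lemma~\ref{lem:growth} and (P2) give
\[
\min\{\delta_G(x),x\}\le C_2\,t\,\Lambda_k(\gamma t)/\Lambda_k(t)=(\chi+o(1))\gamma t,\qquad|x-\theta|\le\sqrt t .
\]
For large $n$ the right side is less than $x$, so it bounds $\delta_G(x)$. The observation falls in this interval with probability tending to one. Hence $r(\theta,G)\ge\{\gamma^2(1-\chi)^2-o(1)\}t^2$, uniformly over such $G$. Combining the two cases with Lemma~\ref{lem:reduce} yields
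\begin{equation}\label{eq:lower}
\Rall\ge\{\gamma^2(1-\chi)^2-o(1)\}\,q\,t_n(k)^2 .
\end{equation}
If $\nu=\infty$, let $\gamma\uparrow1$.

\emph{Upper bound for $k<\infty$.} Fix $\epsilon>0$ and use $G_{K,t}$ with $t=(1+\epsilon)T_n(k)$. For each $n$, Lemma~\ref{lem:gap}(c) with $x'=t$ allows us to choose $K$ so large that $x\rho(x)\le2D_k(x)$ on $[1,t]$. By Lemma~\ref{lem:gap}(a), $|\delta(x)|\le CD_k(|x|)$ for all $x\ne0$. Lemma~\ref{lem:null} therefore bounds the second term of \eqref{eq:upper}.

Since $D_k(1)\to0$, Lemma~\ref{lem:gap}(a) also gives $|\delta(x)-x|\le C+t$ for $0<x\le t$. Fix $p\in[2,\nu)$. For large $n$ and $x\ge t$, Lemma~\ref{lem:gap}(b) and (P2) give $\rho(x)\ge C_3^{-1}(x/t)^{p-1}$, where $C_3\ge1$ does not depend on $p$. Hence
\[
\sup_{x\ne0}|\delta(x)-x|\le C+C_3^{1/(p-1)}t .
\]
By \eqref{eq:upper}, the risk is $O(qt^2)$. If $\nu=\infty$, then $p$ is arbitrary and the risk is at most $(1+o(1))qt^2$. Now let $\epsilon\downarrow0$.

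\emph{Upper bound for $k=\infty$.} Put $t_-=(1+\epsilon)\sigma_0(2\ell)^{1/2}$, $t=(1+\epsilon)t_-$ and $t_+=(1+\epsilon)t$, and use $G_{K,t}$. Lemma~\ref{lem:gap}(c) now holds for every $j$. For fixed $n$ it shows that, as $K\to\infty$, $\rho\to0$ uniformly on $[1,t_-]$ and $\rho(t_+)\to\infty$. For large $n$, Lemma~\ref{lem:gap}(b) and (P2) give $x/\rho(x)\le Ct_+/\rho(t_+)$ for $x\ge t_+$. By Lemma~\ref{lem:gap}(a), we can therefore choose $K$ so that
\[
\sup_{0<|x|\le t_-}\delta(x)^2\le1/n,\qquad\sup_{x\ne0}|\delta(x)-x|\le C+t_+ .
\]
Also $|\delta(x)|\le C|x|$ for $|x|>t_-$. Then \eqref{eq:upper} bounds the risk by
\[
q(C+t_+)^2+1+Cn\,\E\big[Z^2I_{[\sigma_0|Z|>t_-]}\big]=\{(1+\epsilon)^6+o(1)\}\,2\sigma_0^2q\ell .
\]
Again let $\epsilon\downarrow0$.

The two equivalences follow from (P3), since $s<\infty$ implies $\nu=\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:gl}.}
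By Lemma~\ref{lem:mix}(b), $\RGL$ is at most the right side of \eqref{eq:upper} evaluated at any rule $\delta^\omega$ with $\omega>0$.

\emph{The case $\nu=\infty$.} By the second parts of Lemmas~\ref{lem:reduce} and \ref{lem:growth}, the argument for \eqref{eq:lower} applies to $\RGL$ with $1$ in place of $k$. With \eqref{eq:minimax}, this gives the lower bound. For the upper bound, take $t=(1+\epsilon)T_n(1)$ and $\omega=f(t)$. Then $|\delta^\omega(x)|\le D_1(|x|)$. For large $n$, (P2) gives $|x-\delta^\omega(x)|\le|x|\min\{1,f(x)/f(t)\}\le t$. Apply Lemma~\ref{lem:null} and let $\epsilon\downarrow0$.

\emph{The case $\nu<\infty$.} Here $s=\infty$, so $V<\infty$ and $T_n(1)=t_n(1)$ for large $n$. Put $A=\nu^4/(\nu+1)^3$, and define $t$ by $nVf(t)^2=Aqt^2$. By (P2), $t^2\sim(V/A)^{1/(\nu+2)}t_n(1)^2$. The convex function $H(z)=Az^2+(1+z)^{-2}$ on $[0,\infty)$ is minimized at $z=1/\nu$, and
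\[
H(1/\nu)=\nu^2(\nu+2)/(\nu+1)^3\le A,
\]
because $\nu>2$. It remains to prove that $\RGL\sim H(1/\nu)\,qt^2$.

For the upper bound take $\omega=f(t)/\nu$. Since $|\delta^\omega(x)|\le\omega\Lambda_1(|x|)$, the second term of \eqref{eq:upper} is at most $n\omega^2V=A\nu^{-2}qt^2$. For the first term,
\[
\frac1t\sup_{x>0}\{x-\delta^\omega(x)\}=\sup_{y>0}\frac y{1+f(t)/\{\nu f(yt)\}}
\longrightarrow\sup_{y>0}\frac y{1+y^{\nu+1}/\nu}=\frac1{1+1/\nu}.
\]
The limit is justified by (P2): the convergence is locally uniform in $y$, and the ratio is at most $y$, and at most $\nu y^{-2}$ for $y\ge1$ and large $n$. This proves the upper bound.

For the lower bound, let $G$ be a normal scale mixture. Take $\omega$ from Lemma~\ref{lem:mix}(a) at this $t$, and write $\omega=zf(t)$. Suppose that $z\le1$. With $X=\sigma_0Z$, monotone convergence gives
\[
n\,r(0,G)\ge n\omega^2\,\E\left[\frac{\Lambda_1(|X|)^2\,I_{[|X|\le t]}}{\{1+f(t)/f(X)\}^2}\right]=(1-o(1))Az^2qt^2 .
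\]
On $[t,t+2\sqrt t]$ we have $f(x)/f(t)\to1$ uniformly, and so $\delta_G(x)\le\delta^\omega(x)\le t\{z/(1+z)+o(1)\}$. With $\theta=t+\sqrt t$, it follows that $r(\theta,G)\ge\{(1+z)^{-2}-o(1)\}t^2$. Both bounds are uniform in $z\le1$, so
\[
q\,r(\theta,G)+n\,r(0,G)\ge\{H(1/\nu)-o(1)\}\,qt^2 .
\]
If $z>1$, then $n\,r(0,G)\ge(1-o(1))Aqt^2$, because $|\delta^\omega|$ increases with $\omega$. The last display therefore holds in this case too, and Lemma~\ref{lem:reduce} gives the lower bound.

The final assertion of the theorem follows from (P3). \qed

\section{Proofs: Exponential prior}\label{sec:pexp}

\noindent\textbf{Proof of Theorem~\ref{thm:exp1}.}
Here $g(\sigma)=\sigma^2e^{-\sigma^2/2}$ and $f(x)=\frac12e^{-|x|}$. Thus (A) holds with $k=2$ and $\nu=\infty$, and $T_n(j)\sim\ell/2$ for each finite $j$. Apply Theorems~\ref{thm:all} and \ref{thm:gl}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exp2}.}
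Fix $0<\epsilon<1/2$. Constants may now depend on $a$, $L$ and $\epsilon$. Write $\tau=\tau_n$, $t=2a\log(1/\tau)$ and $v=(1+\lambda^2\tau^2)^{-1/2}$, and let $\delta$ be the coordinatewise posterior mean. Then $\E v\to1$. Since $0<a<1$,
\[
\E(1-v^2)\le C\int_0^\infty\min(1,u\tau^2)u^{-a-1}du\le C\tau^{2a}=Ce^{-t}.
\]
Hence, for $x>0$,
\[
0\le\delta(x)=x\,\frac{\E[(1-v^2)ve^{-vx}]}{\E[ve^{-vx}]}\le Cxe^{x-t}.
\]
The zero coordinates therefore contribute $O(n\tau^{4a})=O(q)$ to the risk. At a mean equal to $(1-\epsilon)t$, the same bound shows that $\delta(X_i)\to0$ in probability. So $R_n(\Pi)\ge\{(1-\epsilon)^2-o(1)\}qt^2$.

For the upper bound we split the range of the shrinkage factor, as in \citet{ghosh2017} and \citet{bg2026a}. The density of $v$ is a constant multiple of
\[
\tau^{2a}v^{2a-1}(1-v^2)^{-a-1}L\{(v^{-2}-1)/\tau^2\}.
\]
On $(0,1-\epsilon]$ it is of exact order $e^{-t}v^{2a-1}$. For $x\ge1$ this gives
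\[
x-\delta(x)=x\,\frac{\E[v^3e^{-vx}]}{\E[ve^{-vx}]}
\le Cx\,\frac{e^{-t}x^{-2a-3}+e^{-(1-\epsilon)x}}{e^{-t}x^{-2a-1}}
\le C+Cx^{2a+2}e^{t-(1-\epsilon)x}.
\]
The right side is bounded for $x\ge t/(1-2\epsilon)$. For smaller $x$, use $0\le x-\delta(x)\le x$. By \eqref{eq:upper}, $R_n(\Pi)\le\{(1-2\epsilon)^{-2}+o(1)\}qt^2$. Letting $\epsilon\downarrow0$ completes the proof. \qed

\section{Proofs: Inverse Gamma prior}\label{sec:pig}

Here $g(\sigma)\propto\sigma^{-2\alpha}e^{-\beta/\sigma^2}$, so that $\sigma^3g'/g=2\beta-2\alpha\sigma^2$. Thus (A) holds, with $k=\infty$ and $\nu=2\alpha$. Also $f(x)=A_0(x^2+2\beta)^{-\alpha-1/2}$ for a constant $A_0$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ig1}.}
We have $T_n(1)^2\sim(A_0^2n/q)^{1/(2\alpha+2)}$ and $A_0^2V=\E[X^2(X^2+2\beta)^{2\alpha+1}]$. Substitute these in Theorem~\ref{thm:gl}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ig2}.}
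Part (a) follows from \eqref{eq:minimax} and the construction for $k=\infty$ in the proof of Theorem~\ref{thm:all}, on letting $\epsilon$ tend to zero sufficiently slowly with $n$.

For (b), write $G=G_n$ and suppose that $R_n(G^{\otimes n})\le C_0q\ell$. Then
\begin{equation}\label{eq:two}
r(0,G)\le C_0\ell e^{-\ell},\qquad r(\theta,G)\le C_0\ell\quad\text{for all }\theta .
\end{equation}
Assume that $G([-T,T])\ge c_0>0$ along a subsequence, and fix $\Gamma>\max(\sigma_0,C_0^{1/2})$. Constants may now depend on $C_0$, $c_0$, $T$ and $\Gamma$. Restricting the first integral in \eqref{eq:mN} to $1\le y\le2$ gives
\begin{equation}\label{eq:poly}
m(x)\ge c\,x^{-2\alpha-1},\qquad x\ge1 .
\end{equation}

On $[\sigma_0\sqrt\ell-1,\sigma_0\sqrt\ell]$ the $\mathrm N(0,\sigma_0^2)$ density is at least $ce^{-\ell/2}$. By \eqref{eq:two}, this interval contains a point $x_1$ with $|\delta_G(\pm x_1)|\le C\sqrt\ell\,e^{-\ell/4}$. Since $m(\pm x_1)\le\|g\|/x_1$, \eqref{eq:star} gives $N^*(x_1)\le Ce^{-\ell/4}$.

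Let $x_1\le x\le2\Gamma\sqrt\ell$, and put $y_1=x_1\{\ell/(8\beta)\}^{1/2}$. For $y\le y_1$,
\[
g(x/y)\le e^{\beta y^2/x_1^2}g(x_1/y)\le e^{\ell/8}g(x_1/y).
\]
For $y>y_1$ we have $y^2/x^2\ge c\ell$, and so $g(x/y)\le Ce^{-c\ell}$. In addition,
\[
\int_1^\infty B^*(y)\frac{dy}y\le\int\!\!\int_{|y|\ge1}\frac{|\mu|}{|y|}\phi(y-\mu)\,dy\,dG(\mu)\le1+\E|Z| .
\]
Splitting the integral for $N^*(x)$ at $y_1$, which exceeds $1$ for large $n$, we obtain
\[
N(x)\le N^*(x)\le e^{\ell/8}N^*(x_1)+Ce^{-c\ell}\le Ce^{-c\ell}.
\]
With \eqref{eq:poly}, this shows that $\delta_G(x)\le o(1)$ uniformly on $[x_1,2\Gamma\sqrt\ell]$. An observation with mean $\Gamma\sqrt\ell$ falls in this interval with probability tending to one. Hence $r(\Gamma\sqrt\ell,G)\ge(\Gamma^2-o(1))\ell$, which contradicts \eqref{eq:two}. \qed

\section{Final Remarks}\label{sec:final}

The two tails of the variance prior play different parts. Its right tail lets the posterior explain a large observation as noise. When the support is unbounded, this pushes the threshold of every normal scale mixture beyond order $\ell_n^{1/2}$, unless the zero coordinates are estimated badly. Its left tail determines how much a prior concentrated far from zero can recover.

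The minimax priors of Theorem~\ref{thm:ig2} are meant to show what is possible, and we do not propose them for practical use. They depend on $q_n$ and $\sigma_0$, and we have not quantified $K_n$. When $k$ and $\nu$ are both finite, Theorem~\ref{thm:all} gives the order of $\Rall$ but not its constant.

All the results concern posterior means in the model (i)--(iii). They do not cover priors which make $\theta$, rather than $\mu$, independent of the variances. Nor do they cover variance priors which change with $n$ or share information across coordinates.

\begin{thebibliography}{99}
\bibitem[Bandyopadhyay and Ghosh(2026a)]{bg2026a}
Bandyopadhyay, R. and Ghosh, M. (2026a). Asymptotic minimax estimation under global--local priors. arXiv:2607.29498, version of July 2026.
\bibitem[Bandyopadhyay and Ghosh(2026b)]{bg2026b}
Bandyopadhyay, R. and Ghosh, M. (2026b). Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498, revised version.
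\bibitem[Bhattacharya et al.(2016)]{bhattacharya2016}
Bhattacharya, A., Dunson, D. B., Pati, D. and Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. \emph{Stochastic Process. Appl.} 126, 3828--3842.
\bibitem[Brown and Low(1996)]{brown1996}
Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\bibitem[Carvalho et al.(2010)]{carvalho2010}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
\bibitem[Castillo and van der Vaart(2012)]{castillo2012}
Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. \emph{Ann. Statist.} 40, 2069--2101.
\bibitem[Comminges et al.(2021)]{comminges2021}
Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49, 1347--1377.
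\bibitem[Donoho et al.(1992)]{donoho1992}
Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. B} 54, 41--81.
\bibitem[Ghosh and Chakrabarti(2017)]{ghosh2017}
Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Anal.} 12, 1133--1161.
\bibitem[Han(2026)]{han2026}
Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global--local priors. arXiv:2610.24352.
\bibitem[Ibragimov(1956)]{ibragimov1956}
Ibragimov, I. A. (1956). On the composition of unimodal distributions. \emph{Theory Probab. Appl.} 1, 255--260.
\bibitem[Johnson and Rossell(2010)]{johnson2010}
Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Stat. Soc. B} 72, 143--170.
\bibitem[Johnstone(2019)]{johnstone2019}
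Johnstone, I. M. (2019). \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft, Stanford University.
\bibitem[Johnstone and Silverman(2004)]{js2004}
Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.} 32, 1594--1649.
\bibitem[Moran et al.(2019)]{moran2019}
Moran, G. E., Ro\v{c}kov\'a, V. and George, E. I. (2019). Variance prior forms for high-dimensional Bayesian variable selection. \emph{Bayesian Anal.} 14, 1091--1119.
\bibitem[Mulder et al.(2017)]{mulder2017}
Mulder, J., Berger, J. O., Pe\~na, V. and Bayarri, M. J. (2017). On the ubiquity of information inconsistency for conjugate priors. arXiv:1710.09700.
\bibitem[van der Pas et al.(2014)]{vanderpas2014}
van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.} 8, 2585--2618.
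\bibitem[Wakayama(2026)]{wakayama2026}
Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
\end{thebibliography}

\end{document}
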